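# The learning phases in linear classifiers: All the Ways from Fitting the Majority to Fitting a Few

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is said to learn a prototype of the majority first and to adapt to a few samples later, so that the error of reconstructing its input falls and then rises. We determine which sequences of phases can occur for a single-layer network on arbitrary separable data. Under the logistic or the exponential loss, a sequence of weight directions occurs on data of margin $\gamma$ if and only if, along each of its subsequences, the cosines of the turning angles multiply to at least $\gamma$. For the exponential loss this law holds at all iterations, without error term, and it characterizes entire training paths. For the logistic loss it fails between phases. The worst-case number of turns is $\Theta(\gamma^{-1}\log\gamma^{-1})$, against $\Theta(\log\gamma^{-1})$ for the exponential loss, although both losses lead to the same final classifier. The reconstruction loss across phases has squared variation at most $\gamma^{-2}$. Within a fixed range of values and up to a constant factor, this is its only constraint. No bound depends on the number of samples or the dimension.

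## 1. Introduction

We know far more about where the training of a classifier ends than about how it gets there. The debate on fitting and compression phases [1, 2] concerns exactly this gap. It asks whether training must pass through certain stages, whatever the data.

Schneider [3] made the question concrete by measuring how well the input can be reconstructed from a layer. In his account, the weights first move to the class average, which lowers the reconstruction loss. A few poorly fitted samples then pull them away, which raises it. His mathematical analysis treats a single-layer network on one family of two-dimensional datasets. It leaves open what a few samples can do on general data: where they can move the weights, how often, and what limits them.

In this work, we answer this with an exact criterion. Turning the weights by an angle $\alpha$ costs a factor $\cos\alpha$, and the product of these factors cannot fall below the margin. We prove three results for gradient descent with a fixed learning rate.

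First, this *cosine law* is necessary and sufficient for the phases of both standard losses, and for whole training paths of the exponential loss (Theorem 3.9). The statement on paths rests on an inequality for gradient descent on any smooth convex function (Lemma 3.3). To our knowledge, both are new.

Second, between phases the logistic loss can turn exponentially more often than the exponential loss (Theorem 3.10). Ji et al. [4] asked what distinguishes these two losses, and this gives a sharp distinction.

Third, a single fall and rise of the reconstruction loss is one pattern among many. The loss can rise and fall by a constant amount over $\Theta(\gamma^{-2})$ phases, but not over more (Theorem 3.11).

We begin with an illustration. The theoretical analysis, related work and conclusions follow.

## 2. Illustrative analysis

### 2.1 Measures

Let $\theta=(\theta_\sigma)$ be unit vectors and $r=(r_\sigma)$ real numbers, both indexed by an ordered set. A *chain* is a finite list of indices $\sigma_0<\dots<\sigma_k$. The *cosine product* and the *squared variation* are

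$$\Pi(\theta):=\inf_{\text{chains}}\prod_{i=1}^k\max\{0,\langle\theta_{\sigma_{i-1}},\theta_{\sigma_i}\rangle\},\qquad V(r):=\sup_{\text{chains}}\sum_{i=1}^k(r_{\sigma_i}-r_{\sigma_{i-1}})^2 .$$

The *number of $\varepsilon$-turns* of $\theta$ is the largest $k$ for which some chain has all consecutive angles at least $\varepsilon$.

### 2.2 Dataset and setup

Let $\theta_1,\dots,\theta_J$ alternate between two directions in the plane at an acute angle $\alpha$. Group $j$ contains the input $(\cos\alpha)^{j-1}\theta_j$ with label $+1$ and its negative with label $-1$. Each group is much rarer than the previous one. The rare samples are also fainter, like the dark images with high loss observed in [3].

### 2.3 Results

By Lemma 3.6 below, training rests at $\theta_1$, then at $\theta_2$, and so on. The margin is $(\cos\alpha)^{J-1}$. So margin $0.1$ allows three changes of phase by $60^\circ$, or sixteen by $30^\circ$. Theorem 3.9 shows that no dataset of any size or dimension with this margin allows a fourth or a seventeenth.

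## 3. Theoretical analysis

Norms are Euclidean, logarithms are natural, and $\hat w:=w/\|w\|$.

### 3.1 Model and Definitions

**Data:** A dataset consists of $n$ pairs $(X,Y)$ with $X\in\mathbb R^d$, $\|X\|\le1$ and $Y\in\{\pm1\}$. Repetitions are allowed. Classes are balanced, which matters only for reconstruction. We write $E$ for the average over the dataset, $Z:=YX$ and $\mu:=EZ$.

The dataset has *margin $\gamma\in(0,1]$* if some unit vector $u^*$ satisfies $\langle u^*,Z\rangle\ge\gamma$ for all samples. In constructions we list vectors $z$. Each stands for the two samples $(z,+1)$ and $(-z,-1)$.

**Network:** The output at iteration $t$ is $\langle w_t,X\rangle$, and $w_0=0$.

**Loss and optimization:** Let $\ell(m)=\log(1+e^{-m})$ (logistic) or $\ell(m)=e^{-m}$ (exponential). We fix $\lambda\in(0,1]$ and set

$$L(w):=E\,\ell(\langle w,Z\rangle),\qquad w_{t+1}:=w_t-\lambda\nabla L(w_t).$$

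Progress is measured by the *level* $G_t:=\log(1/L(w_t))$.

**Reconstruction:** As in [3], the decoder is affine. With $\Sigma$ the covariance matrix of $X$, the reconstruction loss is

$$R(w):=\min_{a,b\in\mathbb R^d}E\|X-a\langle w,X\rangle-b\|^2=\operatorname{tr}\Sigma-\frac{\|\Sigma w\|^2}{\langle w,\Sigma w\rangle}.$$

A phase is a period in which the classifier rests while the level grows by a large factor.

**Definition 3.1 (Phases).** Unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^d$ are *attainable phases at margin $\gamma$* if, for every $\varepsilon>0$, some dataset with margin $\gamma$ has iterations $s_1<t_1<\dots<s_J<t_J$ with

$$G_{s_j}\ge1,\qquad G_{t_j}\ge G_{s_j}/\varepsilon,\qquad\|\hat w_t-\theta_j\|\le\varepsilon\quad\text{for }s_j\le t\le t_j .$$

Numbers $r_1,\dots,r_J$ are *attainable reconstruction phases* if the same holds with $|R(w_t)-r_j|\le\varepsilon$ as the last condition.

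**Definition 3.2 (Paths).** A continuous path of unit vectors $\theta=(\theta_\sigma)_{\sigma\in[0,1]}$ is *attainable at margin $\gamma$* if the following holds for every $\varepsilon>0$. There are a dataset with margin $\gamma$ and a nondecreasing map $\varphi:\{1,2,\dots\}\to[0,1]$, whose image comes within $\varepsilon$ of every point, such that $\|\hat w_t-\theta_{\varphi(t)}\|\le\varepsilon$ for all $t\ge1$.

#### 3.1.1 Prerequisites

We repeatedly use a telescoping argument. If nonzero vectors satisfy $\langle\xi_{i-1},\xi_i\rangle\ge\|\xi_{i-1}\|^2$ for $1\le i\le k$, then their norms are nondecreasing, and

$$\prod_{i=1}^k\langle\hat\xi_{i-1},\hat\xi_i\rangle\ge\frac{\|\xi_0\|}{\|\xi_k\|},\qquad\sum_{i=1}^k\|\xi_i-\xi_{i-1}\|^2\le\|\xi_k\|^2-\|\xi_0\|^2.\tag{1}$$

**Lemma 3.3 (Averaged gradients).** *Let $F$ be convex with 1-Lipschitz gradient. Let $w_{k+1}=w_k+h_kv_k$ with $v_k=-\nabla F(w_k)$, $h_k\in(0,1]$ and arbitrary $w_0$. Put $\tau_t=\sum_{k<t}h_k$ and $a_t=(w_t-w_0)/\tau_t$. Then*

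$$\langle a_s,a_t\rangle\ge\|a_t\|^2\qquad\text{for all }1\le s\le t .$$

*Proof.* We may assume $w_0=0$ and $s<t$. Write $F_k=F(w_k)$. For all $x,y$,

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2$$

by [5, Theorem 2.1.5]. Using $h_k\le1$, this gives

$$F_k-F_{k+1}\ge h_k\langle v_k,v_{k+1}\rangle+\tfrac12\|v_k-v_{k+1}\|^2\ge\tfrac{h_k}2\big(\|v_k\|^2+\|v_{k+1}\|^2\big),\tag{2}$$

$$\langle v_i,w_j-w_i\rangle\ge F_i-F_j+\tfrac12\|v_i-v_j\|^2.\tag{3}$$

For $i=k$ and $j=k+1$, the two together show that $\|v_k\|$ is nonincreasing.

Fix $i$. For $j\ge i$, let $\phi_j=\langle v_i,w_j-w_i\rangle-\sum_{k=i}^{j-1}h_k\|v_k\|^2$. By (2) and (3),

$$\begin{aligned}\phi_j&\ge\tfrac12\|v_i-v_j\|^2-\sum_{k=i}^{j-1}\tfrac{h_k}2\big(\|v_k\|^2-\|v_{k+1}\|^2\big)\\&\ge\tfrac12\big(\|v_i-v_j\|^2-\|v_i\|^2+\|v_j\|^2\big)=-\langle v_i-v_j,v_j\rangle.\end{aligned}$$

Hence $\phi_{j+1}=\phi_j+h_j\langle v_i-v_j,v_j\rangle\ge(1-h_j)\phi_j$. Since $\phi_i=0$, induction gives

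$$\langle v_i,w_t-w_i\rangle\ge\sum_{k=i}^{t-1}h_k\|v_k\|^2.\tag{4}$$

Multiply (4) by $h_i$ and sum over $i<s$. With $2\sum_{i<s}h_i\langle v_i,w_i\rangle=\|w_s\|^2-\sum_{i<s}h_i^2\|v_i\|^2$ we obtain

$$\langle w_s,w_t\rangle\ge\tfrac12\|w_s\|^2+\tfrac12\sum_{k<s}(\tau_{k+1}^2-\tau_k^2)\|v_k\|^2+\tau_s\sum_{k=s}^{t-1}h_k\|v_k\|^2 .$$

Put $S=\tau_s$, $T=\tau_t-\tau_s$, $a=a_s$ and $b=(w_t-w_s)/T$. The vector $b$ is an average of $v_s,\dots,v_{t-1}$. So $\|b\|\le\|v_k\|$ for $k<s$, and the last sum is at least $T\|b\|^2$. Substituting and dividing by $S$ yields

$$\tfrac S2\big(\|a\|^2-\|b\|^2\big)+T\langle a-b,b\rangle\ge0 .$$

Adding $\frac S2\|a-b\|^2$ gives $\langle a-b,Sa+Tb\rangle\ge0$. This is the claim, because $Sa+Tb=\tau_ta_t$ and $a_s-a_t=T(a-b)/\tau_t$. ∎

Our training is of this form. For the logistic loss take $F=L$ and $h_t=\lambda$. For the exponential loss take $F=\log L$ and $h_t=\lambda L(w_t)$. Here the Hessian is a covariance matrix of vectors of norm at most 1, and $h_t\le1$ follows inductively from (2) and $L(0)=1$.

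Both losses satisfy $|\ell'(m)|\le\ell(m)\le e^{-m}$, and $\ell(m)\ge e^{-m}/2$ for $m\ge0$. Let $A_t:=E|\ell'(\langle w_t,Z\rangle)|$.

**Lemma 3.4.** *For both losses and data of margin $\gamma$:*

*(a) $0\le G_0<1$, $\;0<G_{t+1}-G_t\le1$, and $G_t\to\infty$.*

*(b) If $L(x)\le L(w_{t+1})$, then $\|w_{t+1}-x\|\le\|w_t-x\|$.*

*(c) For $t\ge1$, we have $\lambda\gamma/2\le\|w_t\|\le2G_t/\gamma$ and $\sum_{k<t}\|w_{k+1}-w_k\|\le\sum_{k<t}\lambda A_k\le\|w_t\|/\gamma$.*

*(d) If $L(w)\le1$ and $0<c\le1$, then $L(cw)\le L(w)^c$.*

*Proof.* Convexity and (2) give the standard inequality

$$\|w_{t+1}-x\|^2\le\|w_t-x\|^2+2h_t\big(F(x)-F(w_{t+1})\big),$$

which proves (b). If $L(w_t)$ stayed above a positive constant, so would $h_t$. Summing the inequality for an $x$ of smaller loss would then give a contradiction. The gradient never vanishes, so $G_t$ increases strictly. Steps have length at most 1 and $\|\nabla\log L\|\le1$. This proves (a).

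The point $x=G_tu^*/\gamma$ has $L(x)\le L(w_t)$. By (b), $\|w_t-x\|\le\|x\|$. The rest of (c) follows from $\langle w_t,u^*\rangle\ge\gamma\sum_{k<t}\lambda A_k$ and $A_0\ge1/2$.

For the exponential loss, (d) is Jensen's inequality. For the logistic loss put $f(c)=L(cw)$, which is at most 1 by convexity. Let $m=c\langle w,Z\rangle$ and $q=1/(1+e^m)\le\ell(m)$. Then

$$mq+\ell(m)=-q\log q-(1-q)\log(1-q)\le q\log(e/q).$$

The right side is concave and increasing on $(0,1]$. Averaging gives $-cf'(c)=E[mq]\le f\log(1/f)$. Thus $c^{-1}\log(1/f(c))$ is nonincreasing, which proves (d). ∎

Next, we compare training with the regularization path. For $s>0$ let

$$C_s:=\{y:L(sy)\le e^{-s}\},\qquad p(s):=\arg\min_{y\in C_s}\|y\|,\qquad P(s):=\|p(s)\|^2 .$$

The sets $C_s$ are closed and convex, and they contain $u^*/\gamma$. By Lemma 3.4(d) they shrink as $s$ grows. Therefore

$$P(s)\le\gamma^{-2},\qquad\langle p(s),p(s')\rangle\ge P(s)\quad\text{for }s\le s'.\tag{5}$$

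For $s\ge1$ and $y\in C_s$, Jensen's inequality gives $\ell(s\langle\mu,y\rangle)\le e^{-s}\le\ell(s-1)$. Hence

$$\|y\|\ge\langle\mu,y\rangle\ge1-1/s.\tag{6}$$

Put $u_0:=0$, and $u_t:=w_t/G_t\in C_{G_t}$ for $t\ge1$.

**Lemma 3.5 (Tracking).** *Let $0<\delta<1/3$ and $s=G_t\ge\delta^{-2}$. Then*

$$\|u_t-p(s)\|^2\le P(s)-(1-3\delta)P(\delta s).$$

*Proof.* Let $y=p(s)$, $k<t$ and $c_k=G_k/G_{k+1}$. Since $y\in C_{G_{k+1}}$, Lemma 3.4(b) applies to $x=G_{k+1}y$. It gives

$$\|u_{k+1}-y\|^2\le\|c_ku_k-y\|^2=c_k\|u_k-y\|^2+(1-c_k)\big(\|y\|^2-c_k\|u_k\|^2\big).$$

Multiplying by $G_{k+1}$ and summing, we get

$$s\|u_t-y\|^2\le s\|y\|^2-\sum_{k<t}(G_{k+1}-G_k)\,c_k\|u_k\|^2 .$$

Keep only the terms with $G_k\ge\delta s$. They have $\|u_k\|^2\ge P(\delta s)$ and $c_k\ge1-\delta$. Their increments $G_{k+1}-G_k$ sum to at least $s-\delta s-1\ge(1-2\delta)s$. ∎

Given $\delta$, let $g_i=\delta^{-2-i}$. For $i\ge0$, *window* $i$ is the nonempty set of iterations with $g_i\le G_t<g_{i+1}$. We call it *calm* if $P(g_{i+1})\le(1+\delta)P(g_{i-1})$.

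On $[g_{-1},\infty)$ the function $P$ is nondecreasing, with values in $[1/4,\gamma^{-2}]$. So at most $8\delta^{-1}\log(2/\gamma)$ windows are not calm. In a calm window, Lemma 3.5 gives

$$\|u_t-p(G_t)\|\le2\sqrt\delta\,\|p(G_t)\|.\tag{7}$$

The next lemma shows that groups of very different frequencies are fitted one after another.

**Lemma 3.6 (From the majority to a few).** *Let $\mathcal Z_1,\dots,\mathcal Z_J$ be finite nonempty subsets of the unit ball whose union has positive margin. Let $p_j$ be the shortest vector with $\langle z,p_j\rangle\ge1$ on $\mathcal Z_1\cup\dots\cup\mathcal Z_j$. Put $c_1=0$ and $c_j=K^{4j}$ for $j\ge2$, and include each $z\in\mathcal Z_j$ exactly $\lceil e^{c_J-c_j}\rceil$ times. For both losses, as $K\to\infty$ and uniformly in $t$:*

*(a) $u_t\to p_j$ if $K^{4j+2}\le G_t\le K^{4j+3}$. For $j=J$ the upper restriction can be dropped.*

*(b) $\|u_t-p_j\|\le2(\|p_{j+1}\|^2-\|p_j\|^2)^{1/2}+o(1)$ if $j<J$ and $K^{4j+2}\le G_t\le K^{4j+6}$.*

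*(c) If $\mathcal Z_1=\{z\}$, then $\hat w_t\to\hat z$ for $t\ge1$ with $G_t\le K^6$.*

*Proof.* Each member of $\mathcal Z_j$ contributes frequency $\Theta(e^{-c_j})$. Let $K^{4j+1}\le s\le K^{4j+3}$, with no upper restriction if $j=J$. For fixed $\alpha>0$ and large $K$,

$$L\big(s(1+\alpha)p_j\big)\le e^{-(1+\alpha)s}+e^{-c_{j+1}+O(s)}\le e^{-s},$$

where the second term is absent for $j=J$. So $\|p(s)\|\le(1+o(1))\|p_j\|$.

For $z\in\mathcal Z_1\cup\dots\cup\mathcal Z_j$ we have $\ell(s\langle z,p(s)\rangle)=O(e^{c_j-s})$, and thus $\langle z,p(s)\rangle\ge1-o(1)$. Hence a vector $y=(1+o(1))p(s)$ satisfies the constraints defining $p_j$. Every such vector has $\|y-p_j\|^2\le\|y\|^2-\|p_j\|^2$. Therefore $p(s)\to p_j$ uniformly, and Lemma 3.5 with $\delta=1/K$ gives (a).

In (b), both $P(G_t)$ and $P(G_t/K)$ lie between $\|p_j\|^2-o(1)$ and $\|p_{j+1}\|^2+o(1)$. Lemma 3.5 bounds $\|u_t-p(G_t)\|^2$ by $\|p_{j+1}\|^2-\|p_j\|^2+o(1)$. By (5), the same bound holds for $\|p(G_t)-p(K^{4j+1})\|^2$. The triangle inequality gives (b).

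In (c), the iterates have norm $O(K^6)$ by Lemma 3.4(c). In each update, $z$ has coefficient at least $e^{-O(K^6)}$, while the other samples contribute at most $e^{-K^8+O(K^6)}$. So each update is a positive multiple of $z+o(1)$. ∎

The logistic loss has a second mechanism. Its derivative is bounded, so a rare sample is ignored until the loss is about as small as its frequency, even if it is badly misclassified. Many such samples can then be corrected in turn while the level hardly changes.

**Lemma 3.7 (Successive corrections).** *Let $x_0=0,x_1,\dots,x_J$ have nonzero steps $\Delta_j=x_j-x_{j-1}$ with*

$$b_j:=\langle\Delta_j,x_j\rangle\ge0,\qquad\langle\Delta_j,x_l-x_j\rangle\ge0\quad\text{for }l>j.\tag{8}$$

*Suppose $z_0=(1,0)$ and $z_j=\beta_j(-b_j,\Delta_j)$, with $\beta_j>0$, lie in the unit ball and have positive margin. For the logistic loss, there are datasets on these vectors, indexed by $\Lambda\to\infty$, and iterations $t_0<\dots<t_J$ with $w_{t_j}/\Lambda\to(1,x_j)$.*

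*Proof.* Choose frequencies $\pi_j=\Theta(e^{-\Lambda-2j\sqrt\Lambda})$ for $j\ge1$, so that $\pi_0\to1$. Let $t_j$ be the first iteration with $G_t\ge\Lambda+(2j+1)\sqrt\Lambda$, and let $t_{-1}=0$. Put $\kappa_0=1$, $\kappa_i=0$ for $i\ge1$, and

$$\mathcal K_j=\{\omega:\langle z_i,\omega\rangle\ge\kappa_i\text{ for }0\le i\le j\}.$$

By (8), $(1,x_l)\in\mathcal K_j$ for $l\ge j$. Since $\pi_i\ell(\langle z_i,w_t\rangle)\le L(w_t)$, we also have $w_t/\Lambda\in\mathcal K_j$ for $t\ge t_j$ and large $\Lambda$.

Write $w_{t+1}-w_t=\lambda A_t\sum_iq_{t,i}z_i$, where the weights $q_{t,i}=\pi_i|\ell'(\langle z_i,w_t\rangle)|/A_t$ sum to 1. Let $t<t_j$. Then $\|w_t\|=O(\Lambda)$, and $\ell(m)\le(2+2|m|)|\ell'(m)|$ gives $L(w_t)/A_t=O(\Lambda)$. Consequently,

$$q_{t,i}=O(\Lambda e^{-\sqrt\Lambda})\ \ (i>j),\qquad q_{t,i}\le e^{\kappa_i\Lambda-\langle z_i,w_t\rangle+O(\sqrt\Lambda)}\ \ (i\le j).\tag{9}$$

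Interpolate $w_t/\Lambda$ linearly for $t_{j-1}\le t\le t_j$, giving step $t$ the duration $\lambda A_t/\Lambda$. These paths are 1-Lipschitz, and their durations are bounded by Lemma 3.4(c). So every sequence of values $\Lambda\to\infty$ has a subsequence along which the durations converge, the paths converge uniformly, and the weights converge weak-*. By (9), the limit satisfies almost everywhere

$$\omega'=\sum_{i\le j}q_iz_i,\qquad q_i\ge0,\qquad\sum_{i\le j}q_i=1,\qquad q_i=0\ \text{ where }\langle z_i,\omega\rangle>\kappa_i .$$

In particular,

$$q_i\langle z_i,\omega-\nu\rangle\le0\quad\text{whenever }\langle z_i,\nu\rangle\ge\kappa_i.\tag{10}$$

The path $\omega$ ends in $\mathcal K_j$. It suffices to show, by induction on $j$, that every such limit ends at $(1,x_j)$. For $j=0$ it moves from 0 along $z_0$ and cannot pass $(1,0)$, so it ends there.

For $j\ge1$ it starts at $(1,x_{j-1})$ and stays in $\mathcal K_{j-1}$. Let $\chi$ be $\beta_j$ times the running integral of $q_j$, and let $\nu=(1,x_{j-1}+\chi\Delta_j)$. Then $\nu'=q_jz_j+q_j\beta_jb_jz_0$. While $\chi\le1$ we have $\nu\in\mathcal K_{j-1}$, and

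$$\tfrac12\big(\|\omega-\nu\|^2\big)'=\sum_{i<j}q_i\langle z_i,\omega-\nu\rangle-q_j\beta_jb_j\big(\langle z_0,\omega\rangle-1\big)\le0 .$$

So $\omega=\nu$ while $\chi\le1$. For $\chi<1$ we have $\langle z_j,\nu\rangle=-\beta_j(1-\chi)\|\Delta_j\|^2<0$. The path therefore cannot end before it reaches $(1,x_j)$. Afterwards $\|\omega-(1,x_j)\|$ is nonincreasing by (10). ∎

**Lemma 3.8 (Reconstruction).** *If $\langle\mu,w\rangle>0$ and $\langle\mu,w'\rangle>0$, then $|R(w)-R(w')|\le\|w-w'\|/\langle\mu,w\rangle$.*

*Proof.* Classes are balanced, so $\|\Sigma^{1/2}w\|\ge\operatorname{Cov}(Y,\langle w,X\rangle)=\langle\mu,w\rangle$. Let $e$ and $e'$ be the directions of $\Sigma^{1/2}w$ and $\Sigma^{1/2}w'$, and let $\alpha$ be their angle. Then $R(w')-R(w)=\operatorname{tr}\Sigma(ee^\top-e'e'^\top)$. The matrix in parentheses has rank at most two, with eigenvalues $\pm\sin\alpha$. Since $0\preceq\Sigma\preceq I$,

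$$|R(w)-R(w')|\le\sin\alpha\le\frac{\|\Sigma^{1/2}(w-w')\|}{\|\Sigma^{1/2}w\|}\le\frac{\|w-w'\|}{\langle\mu,w\rangle}.\qquad∎$$

### 3.2 Learning phases

**Theorem 3.9 (Cosine law).** *Let $\gamma\in(0,1]$.*

*(a) For both losses, $\theta=(\theta_1,\dots,\theta_J)$ are attainable phases at margin $\gamma$ if and only if $\Pi(\theta)\ge\gamma$.*

*(b) For the exponential loss, every dataset of margin $\gamma$ has $\Pi\big((\hat w_t)_{t\ge1}\big)\ge\gamma/\|\mu\|\ge\gamma$. A continuous path $\theta$ is attainable at margin $\gamma$ if and only if $\Pi(\theta)\ge\gamma$.*

*(c) For the logistic loss, every continuous path with $\Pi(\theta)\ge\gamma$ is attainable at margin $\gamma$. If the margin may depend on $\varepsilon$ in Definition 3.2, a continuous path is attainable if and only if no two of its points form an obtuse angle.*

*Proof. Necessity in (a).* Fix $\delta$. The number of windows that are not calm is bounded independently of the dataset. So for small $\varepsilon$, each phase contains an iteration of a calm window. Let $\sigma_1<\dots<\sigma_J$ be the levels of these iterations.

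By (7), the direction of $p(\sigma_j)$ is within $\varepsilon+O(\sqrt\delta)$ of $\theta_j$. By (1), (5) and (6), these directions have cosine product at least $(1-\delta^2)\gamma$. Let $\varepsilon\to0$ and then $\delta\to0$.

*Necessity in (b).* Apply Lemma 3.3 to $F=\log L$. Each $v_k$, and hence each $a_t$, is a convex combination of the vectors $Z$. So $\|a_t\|\ge\gamma$. Also $a_1=\mu$. The vectors $\xi_t=a_t/\|a_t\|^2$ have direction $\hat w_t$, and the lemma gives

$$\langle\xi_s,\xi_t\rangle\ge\|\xi_s\|^2\ \ (s\le t),\qquad\langle\mu,\xi_t\rangle\ge1,\qquad\|\mu\|^{-1}\le\|\xi_t\|\le\gamma^{-1}.\tag{11}$$

Now (1) gives the bound on $\Pi$. Along any chain, an attainable path is a limit of directions $\hat w_t$ at increasing iterations. So it inherits the bound.

*Sufficiency in (a).* All $\langle\theta_i,\theta_j\rangle$ are at least $\gamma$. Define

$$\rho_1=1,\qquad\rho_j=\max_{i<j}\frac{\rho_i}{\langle\theta_i,\theta_j\rangle}.\tag{12}$$

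Each $1/\rho_j$ is a product of cosines along a chain, so $1\le\rho_j\le1/\Pi(\theta)$. Take $\mathcal Z_j=\{\theta_j/\rho_j\}$. By (12), $\rho_j\theta_j$ satisfies the first $j$ constraints. It is also the shortest vector satisfying the $j$-th. Hence $p_j=\rho_j\theta_j$, and the data has margin $1/\rho_J\ge\gamma$. Lemma 3.6(a) gives the phases.

*Sufficiency for paths, for both losses.* Sample the path on a grid of mesh at most $\varepsilon$ with $\|\theta_{j+1}-\theta_j\|\le\beta<\gamma$, and use the same construction. For $i\le j$ we have $\langle\theta_i,\theta_{j+1}\rangle\ge(1-\beta/\gamma)\langle\theta_i,\theta_j\rangle$. So $(1-\beta/\gamma)\rho_{j+1}\le\rho_j$, and

$$\|p_{j+1}\|^2-\|p_j\|^2\le2\beta/\gamma^3 .$$

Let $\varphi(t)$ be the $j$-th grid point if $K^{4j+2}\le G_t<K^{4j+6}$. Map earlier iterations to the first grid point and later ones to the last. Since $\|p_j\|\ge1$, Lemma 3.6 gives $\|\hat w_t-\theta_{\varphi(t)}\|\le\varepsilon$ for all $t\ge1$, once $\beta$ is small and then $K$ is large.

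*The last claim of (c).* Lemma 3.3 with $F=L$ gives $\langle w_s,w_t\rangle\ge0$, so the condition is necessary.

Conversely, interpolate $\theta$ linearly on a fine grid, add $\delta\theta_0$ for a small $\delta\in(0,1)$, and normalize. The new path is uniformly close to $\theta$ and has finite length. All its cosines are at least $\delta^2/4$. In this range $-\log\cos\alpha\le C_\delta\alpha$, so its cosine product is positive. It is therefore attainable at some positive margin. ∎

Next, we show how far the logistic loss can depart from the law between phases.

**Theorem 3.10 (Number of turns).** *Fix $\varepsilon\in(0,1/10]$. As $\gamma\to0$, the largest number of $\varepsilon$-turns of $(\hat w_t)_{t\ge1}$ over all datasets of margin $\gamma$, in any dimension, is*

$$\Theta(\log\gamma^{-1})\ \text{ for the exponential loss},\qquad\Theta(\gamma^{-1}\log\gamma^{-1})\ \text{ for the logistic loss}.$$

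*The constants depend only on $\varepsilon$ and $\lambda$.*

*Proof. Exponential loss.* By Theorem 3.9(b), $N$ turns require $(\cos\varepsilon)^N\ge\gamma$. By Theorem 3.9(a), two directions at angle $2\varepsilon$ can alternate $N$ times if $(\cos2\varepsilon)^N\ge\gamma$.

*Logistic loss, upper bound.* Let $t_0<\dots<t_N$ be a chain of $\varepsilon$-turns and put $\delta=\varepsilon^2/400$. Call an iteration *good* if it lies in a calm window. By (7), $w_t$ and $p(G_t)$ then form an angle of at most $\varepsilon/4$.

If $t_{j-1}$ and $t_j$ are both good, $p$ thus turns by at least $\varepsilon/2$ between them. Along the good iterations, the directions of $p$ have cosine product at least $\gamma/2$. So there are $O(\log\gamma^{-1})$ such $j$.

It remains to count the $t_j$ that are not good. Consider a shell $\rho\le\|w\|<2\rho$. Each $j\ge1$ with $w_{t_j}$ in the shell has $\|w_{t_j}-w_{t_{j-1}}\|\ge\rho\sin\varepsilon$. By Lemma 3.4(c), the training path up to the last such $t_j$ has length at most $2\rho/\gamma$. So each shell contains $O(\gamma^{-1})$ members of the chain.

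Before window 0, $\|w_t\|$ lies in $[\lambda\gamma/2,\,2g_0/\gamma]$. In window $i$ it lies in

$$\big[g_iP(g_i)^{1/2},\ 2g_{i+1}P(g_{i+1})^{1/2}\big],$$

by $u_t\in C_{G_t}$ and Lemma 3.5. Only $O(\log\gamma^{-1})$ windows are not calm, and the ratios $P(g_{i+1})/P(g_i)\ge1$ multiply to at most $4\gamma^{-2}$. So $O(\log\gamma^{-1})$ shells cover all iterations $t\ge1$ that are not good. The upper bound follows.

*Logistic loss, lower bound.* Let $M\ge2$ be the largest power of two with $13M\le1/\gamma$, and let $\alpha=\pi/(2M^2)$. Take orthonormal vectors $f$ and $e_{k,i}$, for $0\le k<\log_2M$ and $0\le i\le M$.

We build the steps $\Delta_j$ of Lemma 3.7 in rounds $k=0,\dots,\log_2M-1$. In round $k$ put $\rho=2^k$. Let $c(\psi)$, $0\le\psi\le M\pi/2$, run at unit speed along quarter circles through $e_{k,0},e_{k,1},\dots,e_{k,M}$. The round begins with the steps $\rho(e_{k,0}+f)$ and $\rho f$. It continues with the steps

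$$\rho\Big(c(\psi)-c(\psi-\alpha)+\frac\alpha Mf\Big),\qquad\psi=\alpha,2\alpha,\dots,M\pi/2 .$$

We check the second condition in (8). After the first step of a round, the $e_{k,0}$-coordinate falls by at most $\rho$, while the $f$-coordinate rises by at least $\rho$. For the second step it suffices that the $f$-coordinate never falls. For the remaining steps we claim that, for $\psi'\ge\psi$,

$$\langle c(\psi)-c(\psi-\alpha),\,c(\psi')-c(\psi)\rangle\ge-\tfrac{\alpha^2}2(\psi'-\psi).\tag{13}$$

The left side equals $B-(1-\cos\alpha)$ with $B=\langle c(\psi)-c(\psi-\alpha),c(\psi')\rangle$. There are three cases.

- If $c(\psi')$ lies on the quarter circle of the step, then $B=2\sin(\alpha/2)\sin(\psi'-\psi+\alpha/2)\ge1-\cos\alpha$.
- If it lies at angle $\chi$ on the next quarter circle, then $B$ is $\cos\chi$ times its value at the junction. So $B\ge(1-\cos\alpha)\cos\chi$, and $1-\cos\chi\le\chi\le\psi'-\psi$.
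- Otherwise $B=0$ and $\psi'-\psi\ge1$.

This proves (13). In units of $\rho^2$, the $f$-coordinate contributes at least $\alpha(\psi'-\psi)/M^2$. This outweighs (13), since $\alpha\le2/M^2$.

During round $k$ the $f$-coordinate is at most $2\rho(2+\pi/2)\le8\rho$. For the three kinds of steps, $b_j/\langle\Delta_j,f\rangle$ exceeds this coordinate by $\rho$, by $0$, and by $\rho M(1-\cos\alpha)/\alpha\le\rho$. As $\rho\le M/2$, we get

$$0\le b_j\le5M\langle\Delta_j,f\rangle,\qquad\|\Delta_j\|\le2M\langle\Delta_j,f\rangle .$$

Choose $\beta_j=1/(7M\langle\Delta_j,f\rangle)$. Then $\|z_j\|\le1$ and $\langle z_j,(1,12Mf)\rangle\ge1$ for all $j\ge0$. So the data has margin $1/(13M)\ge\gamma$, and Lemma 3.7 applies.

In round $k$ we have $\|(1,x_j)\|^2\le1+\frac43\rho^2+64\rho^2\le81\rho^2$. When a quarter circle is completed, a coordinate that was zero at the previous completion (or at $x_0$) equals $\rho$. The angle between the two points therefore has sine at least $1/9$. For large $\Lambda$, training makes $M\log_2M$ turns of angle at least $1/10$. ∎

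Finally, we return to the reconstruction loss.

**Theorem 3.11 (Reconstruction phases).**

*(a) For both losses, attainable reconstruction phases $r$ at margin $\gamma$ satisfy $V(r)\le\gamma^{-2}-1$. For the exponential loss, this bound holds for the whole sequence $(R(w_t))_{t\ge1}$ on every dataset of margin $\gamma$.*

*(b) There is an absolute constant $c>0$ with the following property. For $\gamma\le1/80$ and both losses, every finite sequence $r$ in $[1/6,1/5]$ with $V(r)\le c\gamma^{-2}$ is attainable at margin $\gamma$ with $d=2$. All but a vanishing fraction of the samples lie at four points that do not depend on $r$.*

*Proof.* (a) The function $R$ is invariant under scaling. For the exponential loss, the claim follows from (11), (1) and Lemma 3.8.

For phases, choose the levels $\sigma_j$ as in the proof of Theorem 3.9(a). By (6), (7) and Lemma 3.8, $R(p(\sigma_j))$ is within $\varepsilon+O(\sqrt\delta/\gamma)$ of $r_j$. By (1), (5), (6) and Lemma 3.8, the numbers $R(p(\sigma_j))$ have squared variation at most $\gamma^{-2}(1-\delta^2)^{-2}-1$. Let $\varepsilon\to0$ and then $\delta\to0$.

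(b) Put $g=10\gamma\le1/8$. The majority is $\mathcal Z_1=\{(g,\frac12),(g,-\frac12)\}$. Its inputs have covariance $\Sigma_0=\operatorname{diag}(g^2,\frac14)$, for which

$$R\big((1,2g\beta)\big)=\frac{1/4+g^2\beta^2}{1+\beta^2}.$$

This equals $r_j$ for $\beta_j=\big((1/4-r_j)/(r_j-g^2)\big)^{1/2}\le3/4$. The map $r_j\mapsto\beta_j$ has an absolute Lipschitz constant $C$ on $[1/6,1/5]$.

Let $\theta_j$ be the direction of $(1,2g\beta_j)$. The angle between $\theta_i$ and $\theta_j$ is at most $2Cg|r_i-r_j|$. Hence $\Pi(\theta)\ge1-2C^2g^2V(r)\ge1/2$ for $c=1/(400C^2)$.

Take $\rho_j\in[1,2]$ from (12). Put $y_j=5\rho_j\theta_j/g$ and $\mathcal Z_{j+1}=\{y_j/\|y_j\|^2\}$. Since $\beta_j\le3/4$, both majority vectors have inner product at least $g/5$ with $\theta_j$. So $y_j$ satisfies their constraints, and as before $p_{j+1}=y_j$. The margin is at least $g/10=\gamma$.

By Lemma 3.6(a), training has the phases $\theta_1,\dots,\theta_J$. As $K\to\infty$, the covariance of the dataset tends to the invertible matrix $\Sigma_0$. So the reconstruction loss in phase $j$ tends to $r_j$. ∎

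### 3.3 Discussion

Fitting a few samples need not compress. In the last construction the prototype has reconstruction loss close to $1/4$, and the few samples lower it to values in $[1/6,1/5]$. With the same majority, they can also make it alternate between $1/6$ and $1/5$ over $\Theta(\gamma^{-2})$ phases. What holds for all data is the cosine law, which ties every change of phase to a smaller margin.

Lemma 3.3 needs neither separability, nor two classes, nor zero initialization. Inequality (4) with $i=0$ gives $\|w_T-w_0\|\ge\|w_1-w_0\|$. So for a constant step and $v_0\ne0$, the directions of $w_t-w_0$ for $1\le t\le T$ have cosine product at least $1/T$. A softmax layer with a step of at most the inverse smoothness constant thus makes at most $2\varepsilon^{-2}\log T$ such $\varepsilon$-turns on any dataset.

Our constructions use very many samples, and long sequences of phases require this. For $s\ge1+\log n$, every $y\in C_s$ satisfies $\langle y,Z\rangle\ge1-(1+\log n)/s$ for all samples. By Lemma 3.5, $\hat w_t$ is then within $O(\sqrt\delta)$ of the maximum-margin direction once $G_t\ge\delta^{-2}(1+\log n)$. For fixed $\delta$, only $O(\log\log n)$ phases fit before that level. This is consistent with the small number of phases reported in experiments.

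Our results concern a single trained layer, possibly on top of fixed features. For the logistic loss at a fixed margin, we have characterized the phases and found the order of the number of turns. We have not characterized the paths between phases, and our reconstruction bound does not cover them.

## 4. Related Work

Shwartz-Ziv and Tishby [1] reported fitting and compression phases in terms of mutual information, and Saxe et al. [2] disputed their generality. The reconstruction measure and the contrast between the majority and a few samples are due to Schneider [3]. Schneider and Prabhushankar [6] analyze a fall and rise for a symmetric multi-class data model. We treat all separable binary datasets. Designing data to produce a prescribed curve is in the spirit of Chen et al. [7], who do so for generalization curves.

Soudry et al. [8] showed that both losses lead to the maximum-margin direction. Ji and Telgarsky [9] obtained tight rates for the exponential loss. The use of $\log L$, inequality (2) and the monotonicity of its gradient norm appear in their analysis. For monotone gradient norms on general smooth convex functions, see [10]. Bao [11] bounds the early alignment with the final direction. These works do not describe the set of possible paths.

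Ji et al. [4] proved that gradient descent and the regularization path share their limiting direction when one exists. Lemma 3.4(b) and its use for comparing the two paths are found there. Lemma 3.5 makes the comparison quantitative and uniform over datasets. The length bound in Lemma 3.4(c) is the perceptron argument [12].

Xiao and Jia [13] approximate logistic gradient descent on a fixed dataset with large initialization by a polygonal path that first corrects negative margins. Lemma 3.7 is a scaling limit of a similar kind. In our setting training starts at zero, and rarity triggers the corrections. The second condition in (8) is a form of self-contractedness, which has been used to bound path lengths [14]. A curve of quarter circles through orthonormal vectors goes back to Hundal's example for alternating projections [15].

## 5. Conclusions

We asked which learning phases a single-layer classifier can go through. They are exactly the sequences whose cosine product is at least the margin. The same criterion describes all training paths of the exponential loss, while the logistic loss can take exponentially more turns between phases. Within this limit, a vanishing fraction of the samples can steer the weights freely, and with them the reconstruction loss.

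## References

[1] R. Shwartz-Ziv and N. Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.

[2] A. Saxe et al. On the information bottleneck theory of deep learning. *J. Stat. Mech.*, 2019.

[3] J. Schneider. The learning phases in NN: From fitting the majority to fitting a few. arXiv:2202.08299, 2022.

[4] Z. Ji, M. Dudík, R. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

[5] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[6] J. Schneider and M. Prabhushankar. Understanding and leveraging the learning phases of neural networks. *AAAI*, 2024.

[7] L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

[8] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

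[9] Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

[10] G. Barzilai, O. Shamir and M. Zamani. Are convex optimization curves convex? arXiv:2503.10138, 2025.

[11] H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382, 2026.

[12] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[13] J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

[14] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

[15] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 2004.
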